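# SYNTHETIC LEARNER WITH ARBITRARILY MANY LEARNERS: SHARP LEARNING-RATE THRESHOLDS FOR THE BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Synthetic Learner of Viviano and Bradic tests for treatment effects over time by combining many predictors with exponential weights and applying a block bootstrap. Its main theorem requires a fixed number of learners and a learning rate $\eta\propto1/T$. We remove every restriction on the number of learners and find the exact range of admissible learning rates. Under the original mixing condition, the bootstrap is consistent for $\eta=o(T^{-3/4})$. Under a weaker moment and mixing condition of order $r\in(2,4]$, it is consistent for $\eta=o(T^{-1/2-1/r})$. Outside these ranges, no procedure estimates the distribution of the statistic uniformly consistently. At the regret-optimal learning rate, the worst-case size of the original test tends to one. Subtracting the pre-treatment fit moves the threshold to $T^{-1/2}$, which is again sharp. This gives asymptotically exact tests and confidence intervals for the average treatment effect, with no further sample splitting.

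*Keywords:* Synthetic Control, Exponential Weights, Block Bootstrap, Mixing.

## 1. Introduction

We study inference on a policy that is applied to one unit from a known date onward, when that unit and a set of controls are followed for a long time. State health reforms and regional advertising experiments are typical cases. The untreated outcome has to be predicted, and the researcher seldom knows which algorithm will predict it well.

The Synthetic Learner of Viviano and Bradic (2019), henceforth VB, trains $p$ learners on an initial sample. It combines them with exponential weights, computed at learning rate $\eta$ on $T_0$ further pre-treatment dates. The resulting predictions $\hat Y_t^0$ are compared with the outcomes $Y_t^o$ implied by the null hypothesis on $T_1$ post-treatment dates:
$$\mathcal T_S=T_1^{-1/2}\sum_{t\ \mathrm{post}}(Y^o_t-\hat Y_t^0)^2 .$$
The main result of VB, their Theorem 3.1, concerns consistency of the circular block bootstrap for this statistic.

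That theorem keeps $p$ fixed and takes $\eta\propto1/T$, where $T=T_0+T_1$. Both conditions work against the purpose of aggregation. For a convex loss in $[0,1]$, the standard bound on average regret is $\log p/(\eta T_0)+\eta/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). It tolerates very large $p$, but it vanishes only if $\eta T_0\to\infty$. The regret bounds of VB accordingly use $\eta\propto\sqrt{\log p/T_0}$, which their inference theorem does not cover.

Our main result shows that the number of learners plays no role in bootstrap validity, while the learning rate has a sharp threshold. For $T_0\asymp T_1$, the comparison is as follows.

| | VB, Theorem 3.1 | This paper |
|---|---|---|
| Learners | $p$ fixed | any $p\le\infty$ |
| Learning rate | $\eta\propto1/T$ | $o(T^{-1/2-1/r})$, sharp |
| Mixing, for bounded data | $\sum k^2\beta(k)<\infty$ | $\sum k^{r-2}\beta(k)<\infty$, $2<r\le4$ |
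| Data and learners | bounded | moment condition |
| Stationarity | given the training sample | unconditional |
| Longest blocks | $O(\sqrt T)$ | $o(T)$ |

We also analyze the difference between post-treatment and pre-treatment fit, which includes the average treatment effect estimator in equation (1) of VB. Its sharp threshold is $T^{-1/2}$ for every $r$. For fixed $p$, asymptotically exact inference is therefore compatible with a regret bound within an arbitrarily slowly growing factor of $T^{-1/2}$.

### 1.1. Related work

VB, following Lunde and Shalizi (2017), apply the functional delta method to a distribution function in dimension $p+1$. That argument needs a fixed dimension and a fixed functional. Their footnote 10 leaves unconditional stationarity as an extension. Among other methods for Synthetic Control, Chernozhukov, Wüthrich and Zhu (2021) justify permutation tests under consistency or stability of the estimator. The same authors (2018) obtain a cross-fitted $t$-test with many controls, assuming $\ell_2$-convergence of the weights and a bound on the eigenvalues of the controls' long-run covariance.

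The closest results on exponential weights concern independent data. Austern and Syrgkanis (2020) study the bootstrap for stable statistics, including the risk of softmax-stacked estimators, and give a general criterion under which a centered distribution cannot be estimated. Huang, Orbanz and Austern (2022) treat softmax ensembles of exponentially many estimators. Zhang, Lee and Lei (2024) prove a dimension-free central limit theorem for a cross-validated softmin at inverse temperature $o(\sqrt n)$; see also Lei (2025). Their condition corresponds to the one in our Theorem 3.2, which covers dependent data, in-sample weights and the block bootstrap.

Several of our tools have known origins. Non-estimability by contiguity follows Leeb and Pötscher (2006) and Austern and Syrgkanis (2020). The quantile form of the mixing condition and its truncation device come from Rio (2017). Lemma A.2 adapts the stopping argument of Hoffmann-Jørgensen (1974). For bounded sequences, related inequalities and the approximation scale $n^{1/r}$ appear in Dedecker, Merlevède and Rio (2023). The step that removes the dimension is Lemma A.4, an expansion of exponential weights under polynomial mixing that applies to the sample and the resample at once.

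### 1.2. Organization

Section 2 defines the procedures. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplement.

## 2. Methodology

### 2.1. Potential outcomes

Dates $t\le0$ are used for training and $I_0=\{1,\dots,T_0\}$ for weighting. After a carry-over window of length $m\ge0$ comes the evaluation period $I_1=\{T_0+m+1,\dots,T_0+m+T_1\}$. We observe $Y_t=Y_t(\mathbf 0)$ for $t\le T_0$ and $Y_t=Y_t(\mathbf 1)$ on $I_1$. The covariates $X_t$, which include the controls, are unaffected by treatment.

Let $Z_t=(Y_t(\mathbf 0),X_t)$, with marginal law $P$. Under a true sharp null, $Y_t^o=Y_t(\mathbf 0)$, so $Z_t$ is also known on $I_1$. The average effect is
$$\bar{\mathcal A}=T_1^{-1}\sum_{t\in I_1}\{Y_t(\mathbf 1)-Y_t(\mathbf 0)\}.$$

Let $\mathcal F_0$ be generated by $(Z_t)_{t\le0}$ and any independent randomization used in training. The learners $g_j$ and a prior $(\pi_j)$ over them are $\mathcal F_0$-measurable. Their number $p$ may be finite or countably infinite. VB use the uniform prior. For $z=(y,x)$ and a loss $l\ge0$, put $e_j(z)=y-g_j(x)$ and $\ell_j(z)=l(y,g_j(x))$.

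### 2.2. Estimation and inference

Write $Af=\int f\,dA$. A random $f$ is always held fixed in such integrals. For $d\in\{1,2\}$ and $\nu=T_0T_1/T$, define
$$w_j(A)=\frac{\pi_j\exp(-\eta T_0A\ell_j)}{\sum_k\pi_k\exp(-\eta T_0A\ell_k)},\qquad h_w=\Big(\sum_jw_je_j\Big)^d,$$
$$\mathcal T(A,B)=\sqrt{T_1}\,Bh_{w(A)},\qquad \mathcal D(A,B)=\sqrt\nu\,(B-A)h_{w(A)} .$$

Let $P_0$, $P_1$ and $P_T$ be the empirical measures of $Z_t$ over $I_0$, $I_1$ and $I_0\cup I_1$. The fitted weights are $\hat w=w(P_0)$, and $\hat Y^0_t=\sum_j\hat w_jg_j(X_t)$. Set $\mathcal T=\mathcal T(P_0,P_1)$ and $\mathcal D=\mathcal D(P_0,P_1)$. For $d=2$, $\mathcal T$ is the statistic $\mathcal T_S$ of VB. For $d=1$, $\mathcal T^2$ is their statistic $\mathcal T_A$.

The circular block bootstrap (Politis and Romano, 1992) places dates on a circle and concatenates independent, uniformly chosen arcs of length $b$. We treat two schemes.

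- *Separate:* draw $T_i$ dates from the circle $I_i$, independently for $i=0,1$. The proof in VB centers the two periods in this way.
- *Pooled:* draw $T$ dates from the circle $I_0\cup I_1$ and split them into the first $T_0$ and the last $T_1$. This is Algorithm 3 of VB.

Let $P_0^*,P_1^*$ be the resampled empirical measures, and let $\mathbb P^*$ denote probability given the data. The conditional mean of $P_i^*$ is $\tilde P_i=P_i$ in the separate scheme and $\tilde P_i=P_T$ in the pooled scheme. Put $\mathcal T^*=\mathcal T(P_0^*,P_1^*)$ and $\tilde{\mathcal T}=\mathcal T(\tilde P_0,\tilde P_1)$, and define $\mathcal D^*$ and $\tilde{\mathcal D}$ likewise.

For the average effect we use the following procedure.

> **Algorithm 1. Confidence interval for $\bar{\mathcal A}$** (with $d=1$)
> 1. Compute $\widehat{\mathrm{ATE}}=T_1^{-1}\sum_{I_1}(Y_t-\hat Y_t^0)-T_0^{-1}\sum_{I_0}(Y_t-\hat Y_t^0)$.
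> 2. Resample $I_0$ alone and form $\mathcal D^\circ=\sqrt{T_0}(P_0^*-P_0)h_{\hat w}$, keeping $\hat w$ fixed.
> 3. With $\hat q_u$ the $u$-quantile of $\mathcal D^\circ$ under $\mathbb P^*$, return $[\widehat{\mathrm{ATE}}-\hat q_{1-\alpha/2}/\sqrt\nu,\ \widehat{\mathrm{ATE}}-\hat q_{\alpha/2}/\sqrt\nu]$.

## 3. Theoretical Analysis

### 3.1. Hypothesis testing

A *design* consists of the law of the data and the learners. The design, $p$, $m$ and the nonrandom $\eta>0$ may all change with $T$. The constants $r,\Lambda,c_0$ below are fixed. Throughout,
$$b\to\infty,\qquad b=o(\min\{T_0,T_1\}).$$

**Assumption 1.** The process $(Z_t)_{t\in\mathbb Z}$ takes values in a Polish space and is strictly stationary, with $\beta$-mixing coefficients $\beta(k)$ and $\beta(0)=1$. A nonrandom function $F\ge1$ satisfies $e_j^2\le F$ and $\ell_j\le F$ for all $j$. With $Q(u)=\inf\{x:P(F>x)\le u\}$ and some $r\in(2,4]$,
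$$\sum_{k\ge0}(k+1)^{r-2}\int_0^{\beta(k)}Q(u)^r\,du\le\Lambda .$$

For bounded $F$, the case $r=4$ is the mixing condition of VB, and some $r>2$ works whenever $\beta(k)=O(k^{-a})$ with $a>1$. For independent data the condition is $PF^r\le\Lambda$.

Let $\bar w=w(P)$ and $\bar h=h_{\bar w}$. Write $\sigma^2(f)=\sum_{k\in\mathbb Z}\mathrm{Cov}(f(Z_0),f(Z_k))$, computed with $f$ held fixed.

**Assumption 2.** $\sigma^2(\bar h)\ge c_0>0$ with probability tending to one.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, put $\mu=\min\{r-2,1\}$, and suppose that*
$$\eta\,T_0^{1/2}T_1^{1/4}\to0,\qquad \eta\,T_0^{1/r}T_1^{1/2}\to0,\qquad \eta^2T_0T_1=o(b^{\mu}).\tag{1}$$
*Then under the null, for any number of learners, for $d\in\{1,2\}$ and for either scheme,*
$$\sup_x\Big|\mathbb P^*(\mathcal T^*-\tilde{\mathcal T}\le x)-\mathbb P\big(\mathcal T-\mathbb E[\mathcal T\mid\mathcal F_0]\le x\mid\mathcal F_0\big)\Big|=o_p(1).\tag{2}$$
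*If $d=1$ and $|P\bar h|\ge c_0$ with probability tending to one, then (2) also holds with $\mathcal T,\mathcal T^*,\tilde{\mathcal T}$ replaced by their squares.*

Suppose $T_0\asymp T_1$. For $\eta\propto1/T$, condition (1) holds with every admissible block length. For $b\gtrsim\sqrt T$, it is equivalent to
$$\eta=o(T^{-1/2-1/r}),$$
because $1-2/r\le\mu/2$. The conditionally stationary setting of VB is covered by conditioning on $\mathcal F_0$ and applying the theorem with nonrandom learners.

Our statement differs in form from that of VB in three ways.

- It makes explicit the conditioning on $\mathcal F_0$, which their proof uses, and the nondegeneracy needed to pass to Kolmogorov distance.
- It centers at $\tilde{\mathcal T}$, which equals $\mathcal T$ in the separate scheme. In the pooled scheme the difference is not negligible; see (9).
- It restricts the claim for the square. With one learner and centered i.i.d. residuals, $\mathcal T^{*2}-\mathcal T^2$ in the separate scheme behaves like $(G+G^*)^2-G^2$ for independent normals $G,G^*$. This conditional law depends on $G$, so the unrestricted claim is false; compare Austern and Syrgkanis (2020, Example 3.4).

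The *pooled test* rejects when $\mathcal T$ exceeds the $(1-\alpha)$-quantile of $\mathcal T^*$ in the pooled scheme. For $d=2$ it is Algorithm 2 of VB.

**Corollary.** *Under the conditions of Theorem 3.1, with $T_0\asymp T_1$ and $\alpha<1/2$, the pooled test has limiting size at most $\alpha$. If $p=1$ and $T_0/T\to\lambda$, its size tends to $1-\Phi(\Phi^{-1}(1-\alpha)/\sqrt\lambda)$.*

### 3.2. Average treatment effects

The pooled test can thus be conservative. With one learner and equal periods, a nominal 5% test has size about 1%. The contrast $\mathcal D$ removes this slack and permits faster learning.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold and $\eta\sqrt{T_0}\to0$. Take any number of learners, $d\in\{1,2\}$ and either scheme. Then the law of $\mathcal D$ given $\mathcal F_0$, and the laws of $\mathcal D^*-\tilde{\mathcal D}$ and $\mathcal D^\circ$ under $\mathbb P^*$, are all within $o_p(1)$ of $N(0,\sigma^2(\bar h))$ in Kolmogorov distance.*

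*Consequently, the test of a sharp null that compares $\mathcal D$ with either bootstrap $(1-\alpha)$-quantile has size tending to $\alpha$. The interval of Algorithm 1 covers $\bar{\mathcal A}$ with probability tending to $1-\alpha$.*

The ratio $T_0/T_1$ is unrestricted. For the interval, the effects $Y_t(\mathbf 1)-Y_t(\mathbf 0)$ may be random, heterogeneous and nonstationary.

### 3.3. Limits to the learning rate

In this subsection $T_0/T\to\lambda\in(0,1)$, $m=0$, the loss is quadratic, the prior is uniform, the null is true, and $O(T)$ training dates are observed.

Let $H_T$ be the distribution function, given $\mathcal F_0$, of a statistic minus its conditional mean. Call this law *estimable* over a class if some sequence $\hat H_T$, computed from the data and the learners, satisfies $\sup_x|\hat H_T(x)-H_T(x)|=o_p(1)$ along every sequence of designs in the class.

**Theorem 3.3.** *Fix $d\in\{1,2\}$ and $r\in(2,4]$. Consider sequences of bounded designs with $p\le8$ that satisfy Assumptions 1 and 2.*

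*(a) If $\limsup\eta T^{1/2+1/r}>0$, the law of $\mathcal T$ is not estimable.*

*(b) If $\limsup\eta T^{3/4}>0$, the law of $\mathcal T$ is not estimable even over i.i.d. designs.*

*(c) If $\limsup\eta T^{1/2}>0$, the law of $\mathcal D$ is not estimable even over i.i.d. designs.*

With $b\asymp\sqrt T$, the block bootstrap therefore works at every learning rate at which any estimator works. By (b), no stronger mixing or moment condition moves the threshold for $\mathcal T$ beyond $T^{-3/4}$. Above that rate the test itself fails.

**Theorem 3.4.** *Suppose $\eta T^{3/4}\to\infty$, as holds for $\eta\propto\sqrt{\log p/T_0}$. For all $\alpha,\epsilon\in(0,1)$ there are a fixed $p$ and a sequence of bounded i.i.d. designs, satisfying Assumptions 1 and 2, along which the pooled test rejects the true null with probability at least $1-\epsilon+o(1)$.*

## 4. Discussion

The thresholds have three different sources. At $\eta\asymp T^{-1/2-1/r}$, a single rare episode in the pre-treatment period can shift $\mathcal T$ visibly. At $T^{-3/4}$, the curvature of the weights matters. Both effects act through the population fit of the aggregate, which cancels in $\mathcal D$. At $T^{-1/2}$, the weights themselves remain random in the limit.

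Our results concern exponential weights, which are the weights used in the algorithms of VB. We do not treat the least squares and general potential weights that their theorem also allows. Sharpness is proved for comparable period lengths and in the worst case over designs, and we do not claim that the block-length condition in (1) is necessary. The lower bounds do not exclude methods that avoid estimating these laws, such as those using an additional hold-out sample.

# Supplementary Materials

## Appendix A. Theorem 3.1

### A.1. Definitions

Constants $C$ never depend on $T$, $p$ or $\eta$.

We use Berbee's lemma (Berbee, 1979; Rio, 2017, Lemma 5.1). Given a $\sigma$-field $\mathcal G$, a Polish-valued $V$ and an independent uniform variable, there is a copy $V'$ of $V$, measurable with respect to these three, that is independent of $\mathcal G$ and satisfies $\mathbb P(V'\ne V)=\beta(\mathcal G,\sigma(V))$.

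Iterating gives the following form. Take disjoint intervals of positive dates, the $k$th separated from its predecessor (or from date 0) by at least $n_k$ dates. The corresponding blocks of $Z$ have copies that are independent of each other and of $\mathcal F_0$. The $k$th copy differs from its original with probability at most $\beta(n_k)$.

Put $\gamma(k)=\int_0^{\beta(k)}Q^2$. Since $Q\ge1$ and $\beta$ is nonincreasing, Assumption 1 gives
$$PF\le C,\quad\sum_k(k+1)^{r-2}\gamma(k)\le\Lambda,\quad\beta(k)\le Ck^{1-r},\quad\sum_{k>b}\beta(k)\le Cb^{2-r}.$$
If $\mathbb P(E)\le\beta(k)$, both $\mathbb E[F(Z_t)^2\mathbf 1_E]$ and $(PF)^2\mathbb P(E)$ are at most $\gamma(k)$, because $Q$ is nonincreasing.

Write $\langle u\rangle=\sum_j\bar w_ju_j$, and $\langle u\rangle=\sum_{j,k}\bar w_j\bar w_ku_{jk}$ for doubly indexed arrays. Let $h_{jk}=e_je_k$ if $d=2$ and $h_{jk}=(e_j+e_k)/2$ if $d=1$. Then $h_w=\sum_{j,k}w_jw_kh_{jk}$ and $|h_{jk}|\le F$. Define
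$$c_j=\sum_k\bar w_kPh_{jk},\qquad\psi=-2\sum_j\bar w_j(c_j-\langle c\rangle)\ell_j ,$$
so that $|\psi|\le CF$.

For $A=\sum_tA_t\delta_{Z_t}$, put $\|A\|^2=\sum_tA_t^2$. When $T_i$ dates are resampled from a circle of $n'\ge T_i$ dates, the multiplicity of a given date is a sum of independent indicators with total mean $T_i/n'\le1$. Its second moment is at most $2T_i/n'$. Hence
$$\mathbb E\|A\|^2\le2/T_i\quad\text{for }A\in\{P_i,P_i^*,\tilde P_i\}.\tag{3}$$

### A.2. Auxiliary lemmas

Assumption 1 is in force throughout. For a function $f$, write $\xi_t=f(Z_t)-Pf$ and $S_n=\sum_{t=1}^n\xi_t$.

**Lemma A.1.** *Let $f$ be an $\mathcal F_0$-measurable function with $|f|\le F$, and let $(a_t)_{t\ge1}$ be nonrandom and finitely supported. Then*
$$\mathbb E\Big(\sum_ta_t\xi_t\Big)^2\le C\sum_ta_t^2,\qquad\sum_{t\ge1}\mathbb E\big|\mathbb E[\xi_t\mid\mathcal F_0]\big|\le C .$$
*If $f$ is nonrandom, then $|\mathbb ES_n^2/n-\sigma^2(f)|\le Cn^{-\mu}$.*

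*Proof.* For $1\le s<t$, take a copy $Z_t'$ of $Z_t$ that is independent of $\mathcal F_0\vee\sigma(Z_s)$ and differs from $Z_t$ with probability at most $\beta(t-s)$. By Cauchy–Schwarz,
$$|\mathbb E\xi_s\xi_t|=\big|\mathbb E[\xi_s\{f(Z_t)-f(Z_t')\}\mathbf 1_{Z_t\ne Z_t'}]\big|\le4\gamma(t-s).$$
The same bound holds for $s=t$, and summation proves the first claim. A copy independent of $\mathcal F_0$ gives $\mathbb E|\mathbb E[\xi_t\mid\mathcal F_0]|\le2\gamma(t)$, which proves the second. The last difference is at most $8\sum_k\min\{k/n,1\}\gamma(k)\le8n^{-\mu}\sum_kk^\mu\gamma(k)$. ∎

The first bound also holds for $\bar w$-averages of such squares over one or two learner indices. To see this, draw the indices from $\bar w$ using independent randomization added to $\mathcal F_0$.

The next lemma involves the true long-run variance. This matters because $\psi$ will be multiplied by a diverging factor, while $\sigma^2(\psi)$ may vanish.

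**Lemma A.2.** *For nonrandom $f$ with $|f|\le F$, we have $\mathbb E|S_n|^r\le C\{(n\sigma^2(f))^{r/2}+n\}$.*

*Proof.* After division by $1+PF$, we may assume $|\xi_t|\le F(Z_t)$. Put $M=\max_{k\le n}|S_k|$, $G(x)=\mathbb P(M>x)$ and $V=\max_{k\le n}\mathbb ES_k^2$. Let $N(u)=\#\{k\ge0:\beta(k)>u\}$ and $R=NQ$. The function $R$ is nonincreasing and right-continuous. Since $N^{r-1}\le C\sum_{k<N}(k+1)^{r-2}$, Assumption 1 gives $\int_0^1QR^{r-1}\le C$. Therefore
$$\delta(x):=\frac{6n}x\int_0^1Q\,\mathbf 1_{2R>x}\quad\text{satisfies}\quad\delta(x)\le\frac{Cn}{x^r},\qquad\int_0^\infty x^{r-1}\delta(x)\,dx\le Cn .$$
We claim that
$$G(4x)\le G(x)^2+\delta(x),\qquad G(4x)\le2V/x^2+\delta(x).\tag{4}$$

Let $u$ be the Lebesgue measure of $\{2R>x\}$. If $u=1$, Markov's inequality gives $G(x)\le\delta(x)$, and (4) follows. Otherwise $R(u)\le x/2$. Then $q=\lfloor x/(2Q(u))\rfloor$ satisfies $q\ge N(u)\ge1$, $\beta(q)\le u$ and $q\ge x/(4Q(u))$.

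Cut $\{1,\dots,n\}$ into consecutive blocks of length $q$, the last possibly shorter. Let $E$ be the event that $\sum|\xi_t|>x$ on some block. On $E$ we have $\sum_{t\le n}(F(Z_t)-Q(u))_+>x/2$. Thus
$$\mathbb P(E)+\frac nq\beta(q)\le\frac{2n}x\int_0^uQ+\frac{4n}x\,uQ(u)\le\delta(x).$$

Let $\iota$ be the index of the first block in which $|S_k|$ exceeds a level $y$, and put $k_i=\min\{(i+1)q,n\}$. The event $\{\iota=i\}$ is separated by $q$ dates from the increments after $k_i$. Treating the two as independent costs at most $\beta(q)$, and at most $n/q$ values of $i$ have $k_i<n$.

- Take $y=x$. Off $E$, we have $|S_k|\le3x$ for $k\le k_\iota$. So $M>4x$ forces $\max_{k>k_\iota}|S_k-S_{k_\iota}|>x$. Summing over $i$ and using stationarity gives the first bound in (4).
- Take $y=4x$. Off $E$, the event $M>4x$ implies $|S_{k_\iota}|>2x$. So $|S_n|>x$ or $|S_n-S_{k_\iota}|>x$. Summing over $i$ and using Chebyshev's inequality gives the second bound.

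By the second bound, $G(x)\le4^{-r}/2$ for $x\ge x_0=C(\sqrt V+n^{1/r})$. Integrating the first bound against $rx^{r-1}$ then gives
$$4^{-r}\mathbb EM^r\le x_0^r+\tfrac12\,4^{-r}\mathbb EM^r+Cn .$$
Since $\mathbb EM^r<\infty$, we get $\mathbb EM^r\le C(V^{r/2}+n)$. Finally, $V\le n\sigma^2(f)+Cn^{1-\mu}$ by Lemma A.1, and $(1-\mu)r/2\le1$. ∎

**Lemma A.3.** *For $i=0,1$, let $f_i$ and $s_i$ be $\mathcal F_0$-measurable, with $|f_i|\le CF$ and $s_i\ge\underline s_i>0$. Suppose that the $\underline s_i$ are nonrandom and*
$$T_i^{2/r-1}+b^{-\mu}=o(\underline s_i^2),\qquad v:=\sum_i\sigma^2(f_i)/s_i^2\le1 .$$
*Put*
$$L=\sum_i\sqrt{T_i}(P_i-P)f_i/s_i,\qquad L^*=\sum_i\sqrt{T_i}(P_i^*-\tilde P_i)f_i/s_i .$$
*Then the law of $L$ given $\mathcal F_0$ and the law of $L^*$ under $\mathbb P^*$ are within $o_p(1)$ of $N(0,v)$ in the bounded Lipschitz metric.*

*Proof.* First let $f_i,s_i$ be nonrandom. By passing to subsequences, assume $\sigma^2(f_i)/s_i^2\to v_i$. For a given $i$, write $n=T_i$, $s=s_i$ and $f=f_i$. The hypotheses and Lemmas A.1 and A.2 give
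$$\frac n{(s\sqrt n)^r}\to0,\qquad\sup_{k\ge b}\Big|\frac{\mathbb ES_k^2}{ks^2}-v_i\Big|\to0,\qquad\max_{k\le b}\mathbb ES_k^2\le Cbs^2,\qquad\mathbb E|S_k|^r\le C\{(ks^2)^{r/2}+k\}.\tag{5}$$

*Step 1: the sample.* Let $K\to\infty$ so slowly that $K^2=o(s_i\sqrt{T_i})$ and $K^2+Kb=o(T_i)$ for both $i$. In each $I_i$, keep $K$ intervals of length $\lfloor T_i/K\rfloor-K$, each preceded by $K$ discarded dates. The $O(K^2)$ discarded terms are negligible in $L^1$.

The kept blocks can be replaced by independent copies, except on an event of probability at most $2K\beta(K)\to0$. By (5), their normalized variances sum to $v_0+v_1+o(1)$. In each period, their normalized $r$th moments sum to at most $C\{K^{1-r/2}+n/(s\sqrt n)^r\}\to0$. Lyapunov's theorem proves the claim for $L$.

*Step 2: the bootstrap variance.* Let $\Xi_1,\dots,\Xi_{n'}$ be the sums of $\xi_t$ over the arcs of length $b$ in the relevant circle, where $n'\ge n$. Put $\zeta_k=\Xi_k^2/(bs^2)$. We show that $n'^{-1}\sum_k\zeta_k\to v_i$ in probability.

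At most $2b$ arcs cross a junction of the circle. Each is a union of two intervals, so it has $\mathbb E\zeta_k\le C$, and these arcs can be dropped. For the other arcs, (5) gives
$$\mathbb E\zeta_k\to v_i,\qquad\mathbb E\zeta_k^{r/2}\le C(1+D/b)^{r/2-1},\qquad D:=s^{-2r/(r-2)} .$$
The hypotheses imply $D=o(n)$ and $D=o(b^r)$.

Fix $K'$ and truncate at $H=K'(1+D/b)$. Then $\mathbb E(\zeta_k-H)_+\le CK'^{\,1-r/2}$. Two truncated terms have covariance at most $CH$. If their starting points are $j>2b$ dates apart, the covariance is at most $H^2\beta(j-b)$. The variance of the truncated average is therefore at most
$$\frac{CbH}n+\frac{CH^2b^{2-r}}n\le CK'\,\frac{b+D}n+CK'^2\Big(\frac1n+\frac Dn\cdot\frac D{b^r}\Big)\to0 .$$
Letting $K'\to\infty$ proves the assertion.

The conditional mean of an arc sum is $b\bar\xi$, where $\bar\xi$ is the average over the circle. By (5), $\mathbb E\bar\xi^2\le Cs^2/n'$. So the conditional variance of an arc sum, divided by $bs^2$, tends to $v_i$ in probability.

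*Step 3: the bootstrap limit.* Each resampled period consists of $n/b+O(1)$ complete arcs and at most two incomplete ones. By (5), the centered incomplete sums have second moment $O(bs^2)=o(ns^2)$. The complete arcs of both periods are conditionally independent. In each period, the expected sum of their centered, normalized $r$th moments is at most
$$C\{(b/n)^{r/2-1}+n/(s\sqrt n)^r\}\to0 .$$
Lyapunov's theorem, applied conditionally, proves the claim for $L^*$.

*Step 4: trained functions.* Steps 1–3 hold along every admissible nonrandom sequence $(f_i,s_i)$. The expected distances therefore vanish uniformly over admissible choices.

Take $k\to\infty$ with $k=o(\underline s_i\sqrt{T_i})$ for both $i$. Apply Berbee's lemma to $(Z_t)_{t>k}$, and draw the first $k$ coordinates of the copy from their conditional law given the rest. This produces a copy $(Z_t')_{t\ge1}$, independent of $\mathcal F_0$, that agrees with $Z$ after date $k$ with probability at least $1-\beta(k)$. By uniformity, the lemma holds for $Z'$.

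Use the same resampled dates for $Z$ and $Z'$. Each date has expected mass at most $1/T_i$ under $P_i$, $P_i^*$ and $\tilde P_i$. On the coupling event, the resulting changes in $L$ and $L^*$ thus have $L^1$ norm at most $C\sum_ik/(\underline s_i\sqrt{T_i})\to0$. ∎

**Lemma A.4.** *Let $(a_t)_{t\ge1}$ be nonrandom, nonnegative and finitely supported, and let $\varepsilon^2=\sum_ta_t^2$. Put*
$$x_j=-\sum_ta_t\{\ell_j(Z_t)-P\ell_j\},\qquad\rho_j=e^{x_j}/\langle e^x\rangle,\qquad\chi=\langle(\rho-1)^2\rangle .$$
*There is an event $\Omega$ with $\mathbb P(\Omega^c)\le C\varepsilon^2$, on which $\chi\le1$, such that*
$$\mathbb E\big[\mathbf 1_\Omega\big\{\chi+\langle|\rho-1-x+\langle x\rangle|\rangle\big\}\big]\le C\varepsilon^2 .$$

*Proof.* If $\varepsilon>1$, take $\Omega=\emptyset$. Otherwise every $a_t\le1$. Starting at date 1, form consecutive intervals $J_1,\dots,J_K$, closing each as soon as its $a$-mass reaches 1. Every interval has mass at most 2, and all but the last have mass at least 1. For $k<K$, Cauchy–Schwarz gives $1/|J_k|\le\sum_{J_k}a_t^2$. Since $\beta(n)\le C/n$,
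$$\sum_{k<K}\beta(|J_k|)\le C\varepsilon^2 .$$
Apply the iterated coupling to $J_2,J_4,\dots$, and separately to $J_3,J_5,\dots$. All copies equal their originals on an event $\Omega'$ with $\mathbb P(\Omega'^c)\le C\varepsilon^2$. This one event serves every learner.

Let $\varphi(y)=e^y-1-y$. It is convex and nonnegative, and $\varphi(y)\le Cy^2$ when $y$ is bounded above. Since $\ell_j\ge0$, the contribution of any one interval to $x_j$ is at most $2PF$.

Given $\mathcal F_0$, the contributions $y_{jk}$ of the even copies are independent and centered. By Lemma A.1, their variances sum to at most $C\varepsilon^2$. So, for each $j$,
$$\mathbb E\Big[\varphi\Big(6\sum_ky_{jk}\Big)\Bigm|\mathcal F_0\Big]=\prod_k\big(1+\mathbb E[\varphi(6y_{jk})\mid\mathcal F_0]\big)-1\le C\varepsilon^2 .$$
The same holds for the odd copies. The contribution $y_j$ of $J_1$ satisfies $\mathbb E\langle\varphi(6y)\rangle\le C\,\mathbb E\langle y^2\rangle\le C\varepsilon^2$, again by Lemma A.1. Convexity over these three parts yields
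$$\mathbb E[\mathbf 1_{\Omega'}\langle\varphi(2x)\rangle]\le C\varepsilon^2 .$$

Let $\Omega=\Omega'\cap\{\langle\varphi(2x)\rangle\le1/4\}$. Markov's inequality gives $\mathbb P(\Omega^c)\le C\varepsilon^2$. With $u=e^x-1$, we have the identities
$$u^2+2\varphi(x)=\varphi(2x),\qquad\rho-1=\frac{u-\langle u\rangle}{1+\langle u\rangle}=u-\langle u\rangle-\langle u\rangle(\rho-1).$$
On $\Omega$ we have $|\langle u\rangle|\le1/2$, so $\chi\le4\langle u^2\rangle\le4\langle\varphi(2x)\rangle\le1$. Since $u-x=\varphi(x)$, also
$$\langle|\rho-1-x+\langle x\rangle|\rangle\le2\langle\varphi(x)\rangle+|\langle u\rangle|\sqrt\chi\le3\langle\varphi(2x)\rangle .$$
Taking expectations completes the proof. ∎

**Lemma A.5.** *Let $A=\sum A_t\delta_{Z_t}$ and $B=\sum B_t\delta_{Z_t}$ be probability measures on the dates $I_0\cup I_1$. Suppose their masses are jointly independent of the data and of $\mathcal F_0$, with $\mathbb E\|A\|^2\le2/T_0$ and $\mathbb E\|B\|^2\le2/n$. Put $h=h_{w(A)}$ and $\varepsilon_0=\eta\sqrt{T_0}$. Then*
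$$\mathbb E\big|Bh-B\bar h-\eta T_0(A-P)\psi\big|\le C(\varepsilon_0^2+\varepsilon_0/\sqrt n),\tag{6}$$
$$\mathbb E(Bh-P\bar h)^2\le C(\varepsilon_0^2+1/n),\tag{7}$$
$$\mathbb E\min\{1,\sqrt n\,|(B-P)(h-\bar h)|\}\le C(\varepsilon_0+\varepsilon_0^2).\tag{8}$$

*Proof.* Condition on the masses. Apply Lemma A.4 with $a_t=\eta T_0A_t$, so that $\varepsilon=\eta T_0\|A\|$ and $w_j(A)=\bar w_j\rho_j$. Put $\Delta_{jk}=(B-P)h_{jk}$. Lemma A.1 gives $\mathbb E\langle\Delta^2\rangle\le C\|B\|^2$.

On $\Omega$ we have $\langle(\rho_j\rho_k-1)^2\rangle=(1+\chi)^2-1\le3\chi$. Two applications of Cauchy–Schwarz give
$$\mathbb E\,\mathbf 1_\Omega|(B-P)(h-\bar h)|=\mathbb E\,\mathbf 1_\Omega|\langle(\rho_j\rho_k-1)\Delta_{jk}\rangle|\le C\varepsilon\|B\| .$$
Next,
$$P(h-\bar h)=2\langle(\rho-1)c\rangle+\langle(\rho_j-1)(\rho_k-1)Ph_{jk}\rangle,\qquad2\langle(x-\langle x\rangle)c\rangle=\eta T_0(A-P)\psi .$$
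The double average is at most $\chi\,PF$ in absolute value, and $|c_j|\le PF$. Lemma A.4 therefore gives
$$\mathbb E\,\mathbf 1_\Omega|P(h-\bar h)-\eta T_0(A-P)\psi|\le C\varepsilon^2 .$$

On $\Omega^c$, the integrand in (6) is at most $2PF+2|(B-P)F|+|\eta T_0(A-P)\psi|$. By Cauchy–Schwarz and Lemma A.1, this contributes at most $C(\varepsilon^2+\varepsilon\|B\|)$.

Finally, $|Bh-P\bar h|$ is at most $2\langle\Delta^2\rangle^{1/2}+\sqrt{3\chi}\,PF$ on $\Omega$, and at most $2PF+|(B-P)F|$ on $\Omega^c$. Its second moment is thus at most $C(\varepsilon^2+\|B\|^2)$.

Now average over the masses, using $\mathbb E\varepsilon^2\le2\varepsilon_0^2$ and $\mathbb E\,\varepsilon\|B\|\le2\varepsilon_0/\sqrt n$. This gives (6) and (7). For (8), use the first display on $\Omega$ and the bound 1 on $\Omega^c$. ∎

### A.3. Proof of the theorem

We work on the $\mathcal F_0$-measurable event of Assumption 2. Off that event, set the functions in Lemma A.3 to zero. Put
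$$\kappa=\eta\sqrt{T_0T_1},\qquad\tau=\sqrt{T_1}P\bar h,\qquad\Sigma^2=\sigma^2(\bar h)+\kappa^2\sigma^2(\psi)\ge c_0 .$$
Let $(A,B)$ be any of $(P_0,P_1)$, $(P_0^*,P_1^*)$ and $(\tilde P_0,\tilde P_1)$. By (3) and (6),
$$\mathcal T(A,B)=\tau+\sqrt{T_1}(B-P)\bar h+\kappa\sqrt{T_0}(A-P)\psi+\mathcal R,$$
where $\mathbb E|\mathcal R|\le C(\eta^2T_0\sqrt{T_1}+\eta\sqrt{T_0})$. This bound vanishes by the first condition in (1).

Apply Lemma A.3 with $f_1=\bar h$, $s_1=\Sigma$, $f_0=\psi$ and $s_0=\Sigma/\kappa$. Here $v=1$, $\underline s_1^2=c_0$ and $\underline s_0^2=c_0/\kappa^2$. The requirements $\kappa^2T_0^{2/r-1}\to0$ and $\kappa^2b^{-\mu}\to0$ are the other two conditions in (1). Lemma A.1 gives $\mathbb E|\mathbb E[L\mid\mathcal F_0]|\le C\sum_i(\underline s_i\sqrt{T_i})^{-1}\to0$. Since the remainders vanish in $L^1$,
$$\frac{\mathcal T-\mathbb E[\mathcal T\mid\mathcal F_0]}\Sigma=L+o_p(1),\qquad\frac{\mathcal T^*-\tilde{\mathcal T}}\Sigma=L^*+o_p(1).$$
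By Markov's inequality, the errors also vanish in conditional probability. Both conditional laws therefore converge in probability to $N(0,1)$. The limit is continuous, so the convergence holds in Kolmogorov distance, which proves (2).

For the squares, write
$$\mathcal T(A,B)^2=2\tau\,\mathcal T(A,B)-\tau^2+\{\mathcal T(A,B)-\tau\}^2 .$$
By (7) and (1), the last term has expectation at most $C(1+\kappa^2)=o(\sqrt{T_1})$. On the event $|\tau|\ge c_0\sqrt{T_1}$, it vanishes in $L^1$ after division by $2\tau\Sigma$. The two centered squares, divided by $2\tau\Sigma$, thus equal $L+o_p(1)$ and $L^*+o_p(1)$. ∎

*Proof of the Corollary.* Put $\lambda_T=T_0/T$ and $f=\sqrt{\lambda_T}\,\bar h-\sqrt{1-\lambda_T}\,\kappa\psi$. Since $P_T=\lambda_TP_0+(1-\lambda_T)P_1$, the expansion above gives
$$\mathcal T-\tilde{\mathcal T}=\sqrt\nu\,(P_1-P_0)f+o_p(1).\tag{9}$$
The map $\sigma(\cdot)$ is a seminorm, so Cauchy–Schwarz gives $v=\sigma^2(f)/\Sigma^2\le1$.

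Apply Lemma A.3 with $f_1=-f_0=f/(1+\kappa)$ and $s_i=\Sigma\sqrt{T_i/\nu}/(1+\kappa)$. Its hypotheses follow from (1) and $T_0\asymp T_1$. So the conditional law of $(\mathcal T-\tilde{\mathcal T})/\Sigma$ approaches $N(0,v)$. The bootstrap quantile of $(\mathcal T^*-\tilde{\mathcal T})/\Sigma$ tends to $\Phi^{-1}(1-\alpha)>0$, which proves the size bound. If $p=1$, then $\psi=0$ and $v=\lambda_T$. ∎

## Appendix B. Proofs of the results in Sections 3.2 and 3.3

### B.1. Proof of Theorem 3.2

Since $\nu\le\min\{T_0,T_1\}$ and $\eta\sqrt{T_0}\to0$, (3) and (8) give
$$\mathcal D(A,B)=\sqrt\nu\,(B-A)\bar h+o_p(1)$$
for each of the three pairs in A.3. Here (8) is applied to $(A,B)$ and to $(A,A)$. In the same way, $\mathcal D^\circ=\sqrt{T_0}(P_0^*-P_0)\bar h+o_p(1)$.

For $\mathcal D$ and $\mathcal D^*-\tilde{\mathcal D}$, use Lemma A.3 with $f_1=-f_0=\bar h$ and $s_i=\sigma(\bar h)\sqrt{T_i/\nu}$. For $\mathcal D^\circ$, use $f_0=\bar h$, $f_1=0$ and $s_i=\sigma(\bar h)$. In both cases $s_i^2\ge c_0$ and $v=1$. This proves the normal approximations, and the statement on size follows.

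For $d=1$, the identity $\sqrt\nu(\widehat{\mathrm{ATE}}-\bar{\mathcal A})=\mathcal D$ holds whatever the effects are, and $\mathcal D^\circ$ uses no post-treatment data. The statement on coverage follows. ∎

### B.2. A family of designs

Let $U_t$ be i.i.d. Bernoulli$(1/2)$. Let $V_t\in[-1,1]^k$ be stationary and independent of $(U_t)$. Set $Y_t(\mathbf 0)=U_t$ and $X_t=(U_t,V_t)$. For a parameter $s\in(0,1]$ and each $i\le k$, take four nonrandom learners with residuals
$$U\sqrt{1+sV_i},\qquad-U\sqrt{1+sV_i},\qquad U,\qquad U .$$
Then $p=4k$ and we may take $F=2$. The first two learners in each group have equal losses and cancel in the aggregate. Hence
$$h_{w(A)}=W(A)^dU,\qquad W(A)=\Big\{1+\frac1k\sum_{i\le k}\exp\big(-\eta sT_0A(UV_i)\big)\Big\}^{-1}.$$
In every case below, $W(P)$ is bounded away from zero. Since $\sigma^2(\bar h)=W(P)^{2d}/4$, Assumption 2 holds.

Put $\zeta=\sqrt{T_1}(P_1U-\frac12)$ and $\omega=\sqrt{T_1}(W(P_0)-\frac12)$. They are independent, and $\zeta\Rightarrow N(0,1/4)$. Whenever $\omega=O_p(1)$,
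$$2^d\mathcal T-\sqrt{T_1}/2=\zeta+d\,\omega+o_p(1).\tag{10}$$

### B.3. Proof of Theorem 3.3

Pass to a subsequence along which the relevant product of $\eta$ and a power of $T$ is bounded below. Choose $\theta>0$ small enough that the value of $s$ specified below is at most 1.

In each part we construct laws $\mathbb P_0$ and $\mathbb P_\delta$ for the observed data, with the same learners and the following properties.

1. $\mathbb P_0$ is contiguous to $\mathbb P_\delta$.
2. Under both, $\beta(1)\to0$.
3. Up to translation, the statistic has weak limits under the two laws, with finite and different variances.

These properties suffice. Consider the pseudometric $\inf_c\sup_x|H(x)-H'(x+c)|$. By property 2, $H_T$ is within $o_p(1)$ of the unconditional law of the statistic in this pseudometric. By property 1, an estimator consistent under both designs would approach both unconditional laws under $\mathbb P_0$. Their distance would then vanish. By tightness the two weak limits would be translates of each other, which contradicts property 3.

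*(a)* Take $k=1$, $q=\lfloor T_0^{1/r}\rfloor$ and $V_t=\max(\epsilon_{t-q+1},\dots,\epsilon_t)$. Here the $\epsilon_t$ are i.i.d. Bernoulli$(\delta/T_0)$, with $\delta\in\{0,1\}$.

We have $\beta(n)=0$ for $n\ge q$. Redrawing $\epsilon_{1-q},\dots,\epsilon_0$ independently shows that $\beta(n)\le2q/T_0$ for $n\ge1$. Hence
$$\sum_{n\ge1}(n+1)^{r-2}\beta(n)\le2q^r/T_0\le2,$$
and Assumption 1 holds. For $\delta=1$, the process $V$ vanishes on all observed dates with probability bounded away from zero. Given that event, the data have law $\mathbb P_0$. Thus $\mathbb P_0\le C\,\mathbb P_1$, which gives contiguity.

The number of $t\in I_0$ with $\epsilon_t=1$ converges to $\Pi\sim\mathrm{Poisson}(\delta)$. With probability tending to one, these dates are more than $q$ apart, and no $\epsilon_t$ equals 1 within distance $q$ of an endpoint of $I_0$. So $q^{-1}\sum_{I_0}U_tV_t\Rightarrow\Pi/2$.

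Choose $s$ so that $\eta s=\theta/(q\sqrt{T_1})$. Expanding $W$ gives $\omega\Rightarrow\theta\Pi/8$. The limit in (10) has variance $1/4+d^2\theta^2\delta/64$, which depends on $\delta$.

*(b)* Take $k=2$ and $V_t=(R_t,-R_t)$, where the $R_t$ are i.i.d. signs with mean $\delta/\sqrt{T_0}$. The likelihood ratio $d\mathbb P_0/d\mathbb P_\delta$ has second moment $(1-\delta^2/T_0)^{-O(T)}=O(1)$ under $\mathbb P_\delta$, which gives contiguity. We have
$$G_T:=\sqrt{T_0}\,P_0(UR)\Rightarrow G\sim N(\delta/2,1/2),\qquad W(P_0)=\{1+\cosh(\eta s\sqrt{T_0}\,G_T)\}^{-1}.$$
Choose $\eta s=\theta T_0^{-1/2}T_1^{-1/4}$. Then $\omega\Rightarrow-\theta^2G^2/8$. Since $\mathrm{Var}(G^2)=(1+\delta^2)/2$, the limits in (10) for $\delta=0$ and $\delta=1$ have different variances.

*(c)* Use the designs of (b) with $\eta s=\theta/\sqrt{T_0}$. Then $\mathcal D=W(P_0)^d\sqrt\nu(P_1-P_0)U$. Since $\mathrm{Cov}(U_tR_t,U_t)\to0$, the multivariate central limit theorem gives
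$$\mathcal D\Rightarrow(1+\cosh\theta G)^{-d}\zeta',$$
where $\zeta'\sim N(0,1/4)$ is independent of $G$. The variance of this limit is positive at $\delta=0$ and tends to zero as $\delta\to\infty$. A sufficiently large fixed $\delta$ gives property 3. ∎

### B.4. Proof of Theorem 3.4

In B.2, take $k=2n$ and $V_t=(R_t,-R_t)$, where the $R_t$ are i.i.d. uniform on $\{-1,1\}^n$. Choose $\eta s=\theta T_0^{-1/2}T_1^{-1/4}$. For any fixed $n$ and $\theta$, the hypothesis makes $s\le1$ eventually.

Let $G_T=\sqrt{T_0}P_0(UR)$, so that $G_T\Rightarrow G\sim N(0,\mathrm{Id}_n/2)$. Its pooled bootstrap version is
$$G_T^*=\sqrt{T_0}(P_0^*-P_T)(UR)+\sqrt{T_0}P_T(UR).$$
By Lemma A.3 and the Cramér–Wold device, the first term converges conditionally to $N(0,\mathrm{Id}_n/2)$. The second is a function of the data and converges to $N(0,\lambda\,\mathrm{Id}_n/2)$. Unconditionally, therefore, $G_T^*\Rightarrow G^*\sim N(0,(1+\lambda)\mathrm{Id}_n/2)$.

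Put $y=d\theta^2/8$ and $\zeta^*=\sqrt{T_1}(P_1^*U-\frac12)$. By (3), $\mathbb E\zeta^{*2}\le1/2$. The expansion (10) gives
$$2^d\mathcal T-\frac{\sqrt{T_1}}2=\zeta-\frac yn|G_T|^2+o_p(1),\qquad2^d\mathcal T^*-\frac{\sqrt{T_1}}2=\zeta^*-\frac yn|G_T^*|^2+o_p(1).$$

Let $\epsilon'=\alpha\epsilon/4$. By the law of large numbers, we can fix $n$ so large that
$$\mathbb P\big(|G|^2/n\ge\tfrac12+\tfrac\lambda8\big)\le\epsilon',\qquad\mathbb P\big(|G^*|^2/n\le\tfrac12+\tfrac{3\lambda}8\big)\le\epsilon' .$$
By Chebyshev's inequality, we can fix $\theta$ so large that each of $|\zeta|$ and $|\zeta^*|$ exceeds $y\lambda/16$ with probability at most $\epsilon'$. With $t_T=2^{-d}\{\sqrt{T_1}/2-y(1/2+\lambda/4)\}$, it follows that
$$\mathbb P(\mathcal T\le t_T)\le2\epsilon'+o(1),\qquad\mathbb P(\mathcal T^*>t_T)\le2\epsilon'+o(1).$$
By Markov's inequality, the bootstrap $(1-\alpha)$-quantile exceeds $t_T$ with probability at most $2\epsilon'/\alpha+o(1)$. The test therefore rejects with probability at least $1-\epsilon+o(1)$. ∎
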